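\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rea}{\operatorname{Re}}

\begin{document}
\title{Steady, pulsating and traveling drops near a critical point of a modified Hele-Shaw problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the planar free boundary problem $\Delta\sigma=\sigma$, with $\sigma=\mu+\kappa$ and $V_n=\beta-\p\sigma/\p n$ on the boundary, for $\mu$ slightly below $2$. There is a largest influx $\beta_*$ that admits a steady state. For any fixed $K$, $\mu$ close enough to $2$, and $\beta\ge\beta_*-K(2-\mu)^4$, we list all bounded smooth steady states, with no assumption on their size, symmetry or topology. The two-lobed state is asymptotically stable on an interval of $\beta$. At the end of this interval it undergoes a supercritical Hopf bifurcation, so that an open set of initial domains converges to a time-periodic pulsation. Further along the same branch, drops that translate with nonzero constant speed bifurcate from it. The position and direction of the Hopf bifurcation are established by a finite computation with explicit error bounds.
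\end{abstract}
\maketitle

\section{Introduction}

Hele-Shaw problems with surface tension and a source term serve as models of tumors, cell fragments and other growing bodies. For such a model one wants to know which shapes are stationary, which of them are stable, and what the boundary does when none is stable. Zhao, Hao and Hu \cite{ZHH} proposed a particularly simple model for exploring the complexity of free boundaries, with a sink in the fluid and an influx through its boundary. They proved that non-radial steady states bifurcate from disks and computed such states with a neural network. They also singled out the global structure of the solution set as a main open difficulty.

Most rigorous results on related models concern a neighborhood of a radial solution. Symmetry-breaking branches for a tumor model were constructed by Friedman and Reitich \cite{FR}, and Zhao and Shi \cite{ZS} showed that in the plane these are pitchforks. For a tumor model with time-dependent nutrient diffusion, Friedman and Hu \cite{FH} determined the linear stability of the first branch and found a Hopf bifurcation of the linearized problem. Global branches are known for a Muskat problem whose steady equation is an ODE \cite{EEM}. Traveling drops have been constructed when a polarity marker drives the motion \cite{AMM}. Motion caused by the shape alone was found by weakly nonlinear analysis and numerics in a model of actin fragments \cite{BC}. Two questions about the model of \cite{ZHH} lie beyond these results:
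\begin{itemize}
\item[1)] Can all steady states be listed in a range of parameters where non-radial ones exist?
\item[2)] Does the flow have attractors other than disks, and does it support persistent motion?
\end{itemize}

We answer both questions in a region adjacent to the parameter point $\mu=\beta=2$, where a flat boundary is stationary and about to lose stability to long waves. In this region we classify the steady states, prove that a non-radial one is stable, and construct attracting time-periodic solutions and traveling solutions. The linearization at every disk has real spectrum, so the oscillation cannot be detected there. We know of no earlier proof of an attracting periodic orbit for an autonomous, quasi-stationary Hele-Shaw drop.

Exact comparison inequalities first force every steady state to be close to one large disk. Near that disk the flow is a small perturbation of
\begin{equation}\label{limit}
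w_\tau=-(\p_\theta^2+1)(w_{\theta\theta}+w^2-c),
\end{equation}
whose equilibria are elliptic functions. Long-wave equations with this nonlinearity appear in \cite{Siv,BB}, and a Kuramoto--Sivashinsky limit of a Stefan problem was justified in \cite{BHL}. On a closed curve the operator $-(\p_\theta^2+1)$ has one negative direction. Thus \eqref{limit} is a skew-gradient system, as in \cite{Yan}, and this is what allows it to oscillate.

\section{The free boundary problem and the main results}
\subsection{The model problem}
For $\mu,\beta>0$, the model of \cite{ZHH} is
\begin{equation}\label{model}
\left\{\begin{array}{ll}
\Delta\sigma=\sigma &\text{in }\Omega(t)\subset\mathbb R^2,\\
\sigma=\mu+\kappa &\text{on }\p\Omega(t),\\
V_n=\beta-\p_n\sigma &\text{on }\p\Omega(t).
\end{array}\right.
\end{equation}
Here $\kappa$ is the curvature, positive for a disk, and $V_n$ is the outward normal velocity. A \emph{steady state} is a bounded connected open set with smooth boundary and $V_n=0$. It may have holes. The disk of radius $r$ is steady if and only if $\beta=B(r)$, where
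\begin{equation}\label{B}
B(r)=\Big(\mu+\frac1r\Big)\frac{I_1(r)}{I_0(r)}
=\mu+\Big(1-\frac\mu2\Big)\frac1r-\Big(\frac12+\frac\mu8\Big)\frac1{r^2}+O(r^{-3}).
\end{equation}
The expansion holds in a complex sector and may be differentiated.

For $\mu=2$ we have $B<2$ on $[0,\infty)$, because $I_1/I_0<r/(r+\frac12)$ \cite{Amos}. For $\mu$ near $2$ and large $r$, $B$ is a uniformly concave function of $1/r$. Hence for $\mu<2$ close to $2$, $B$ has a unique maximum point $R$, and
\[
R=\frac3{2-\mu}+O(1),\qquad \beta_*:=B(R)=\mu+\tfrac34R^{-2}+O(R^{-3}).
\]
We replace $\beta$ by the parameter $c$ defined by
\begin{equation}\label{c}
\beta=\beta_*-\tfrac34\,c\,R^{-4}.
\end{equation}
If $0<c\le K$ and $R$ is large, then $\beta>\mu$, and $\{r:B(r)\ge\beta\}$ is an interval with endpoints $R\pm\sqrt c+o(1)$. Throughout, $o(1)$ refers to the limit $\mu\uparrow2$, that is, $R\to\infty$.

\subsection{Main results}
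\begin{thm}\label{t1}
Fix $K>0$. For $\mu<2$ sufficiently close to $2$ there are numbers $c_n=n^4/4+o(1)$, $n\ge2$, such that for every $c\le K$ the steady states of \eqref{model} are, up to rigid motions, exactly the following.
\begin{itemize}
\item[(i)] If $c<0$ there is none, and if $c=0$ there is one disk.
\item[(ii)] If $c>0$ there are two disks and, for each $n\ge2$ with $c_n<c$, one convex domain $\Omega_n(c)$ whose symmetry group is dihedral of order $2n$.
\end{itemize}
For fixed $c>n^4/4$, the radius of curvature of $\Omega_n(c)$, as a function of the normal angle, is $R-w_{n,q}+o(1)$, with $w_{n,q}$ given by \eqref{cn}.
\end{thm}

We call a convex steady state or periodic orbit \emph{asymptotically stable} if it has the following property. Every smooth convex domain whose support function is close enough to it in $C^{9/2}$ evolves for all time and converges exponentially to a rigid motion of it (for an orbit, with a shift in time). No symmetry is required of the perturbation. \emph{Linearly unstable} means that the linearized flow has an eigenvalue with positive real part.

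\begin{thm}\label{t2}
Fix $K\ge10$. For $\mu<2$ sufficiently close to $2$ there are $c_H\in(9.76,9.78)$ and $\delta>0$, depending on $\mu$, such that:
\begin{itemize}
\item[(i)] The smaller disk is asymptotically stable for $0<c<c_2$, and $\Omega_2(c)$ is asymptotically stable for $c_2<c<c_H$.
\item[(ii)] For $c_H<c<c_H+\delta$, $\Omega_2(c)$ is linearly unstable, and \eqref{model} has an asymptotically stable, nonconstant, time-periodic solution with two fixed axes of symmetry. Its period lies between $0.97R^4$ and $0.98R^4$.
\item[(iii)] For $0<c\le K$, the larger disk, the smaller disk when $c>c_2$, and all $\Omega_n(c)$ with $n\ge3$ are linearly unstable.
\end{itemize}
\end{thm}

In the range (ii) there are therefore exactly three steady states, and all are linearly unstable.

\begin{thm}\label{t3}
There is a constant $c_T^0>9.8$ such that, for $\mu<2$ sufficiently close to $2$, traveling drops bifurcate from $\Omega_2(c_T)$ at some $c_T=c_T^0+o(1)$. That is, for every small $a>0$ there are $c(a)$, $U(a)\ne0$ and a convex domain $\Omega^a$ such that $\Omega^a+(U(a)t,0)$ solves \eqref{model} with $c=c(a)$, and $(\Omega^a,c(a))\to(\Omega_2(c_T),c_T)$ as $a\to0$.
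\end{thm}

\section{The long-wave formulation}
\subsection{Expansion of the normal velocity}
A domain with $\kappa>0$ is described by its support function $R+h(\theta)$, where $\theta$ is the angle of the outer normal. Primes on functions of $\theta$ denote $\theta$-derivatives. Then $V_n=h_t$, and the radius of curvature is
\[
\varrho=R-w,\qquad w=-h-h''.
\]
Let $\Pi$ remove the Fourier modes $\pm1$. We have $\Pi w=w$ and, up to a translation of the domain, $h=Mw$, where $Me^{ij\theta}=e^{ij\theta}/(j^2-1)$ for $j\neq\pm1$. We write $\ip fg$ for the mean of $fg$, without complex conjugation.

Let $|f|_k$ be the $C^{k+1/2}(\mathbb R)$ norm of $f$ as a function of $s=R\theta$. Let $\X$ be the closure of the smooth periodic functions under
\[
\|w\|=|w|_0+|w''|_0 .
\]
All constants $C$ are independent of $R$. We have $|w|_2+\|w\|_{C^2}\le C\|w\|$ and $|f|_0\le C\|f\|_{C^1}$. Landau's inequality, applied to $f$ and to its differences, gives $|f'|_0^2\le C|f|_0|f''|_0$.

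Put $D=-i\p_s$ and
\[
m(\xi)=\frac43\,\frac{p+2}{(p+1)^2},\quad p=\sqrt{1+\xi^2},\qquad S=m(D)^{-1}.
\]
The symbol $m$ is positive and elliptic of order $-1$, and $m(0)=1$. By the multiplier theorem in H\"older spaces,
\begin{equation}\label{S}
C^{-1}|f|_1\le|Sf|_0\le C|f|_1,\qquad |(S-1)f|_0\le CR^{-1}|f'|_0 .
\end{equation}

\begin{lem}\label{expand}
There is $\eta>0$ such that, for large $R$ and $w\in\Pi\X$ with $|w|_2<\eta R$, problem \eqref{model} in the time $\tau=\frac34R^{-4}t$ reads
\begin{equation}\label{G}
Sh_\tau=G(w,c):=w''+w^2-c+\E(w).
\end{equation}
The map $\E$ is independent of $c$, commutes with rotations and reflections, and is holomorphic in $w$. For complex $w$ in this set,
\begin{equation}\label{err}
|\E(w)|_0\le CR^{-1}N,\qquad N=(1+|w|_2)(1+|w''|_0+|w|_1^2).
\end{equation}
\end{lem}
\begin{proof}
Let $e=(\cos\theta,\sin\theta)$ and $Z=he+h'e^\perp$, so that $Z'=-we^\perp$. Take a cutoff $\chi$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$. The map $re\mapsto re+\chi(r/R)Z(\theta)$ takes the disk of radius $R$ onto $\Omega$. Its Jacobian matrix differs from the identity by $O(|w|_2/R)$ in $C^{3/2}$.

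The pulled-back Laplacian $\Delta_w$ is therefore a small perturbation of $\Delta$, holomorphic in $w$. By the maximum principle and Schauder estimates for $\Delta-1$, the Dirichlet problem for $\Delta_w-1$ is uniquely solvable when $\eta$ is small, and
\begin{equation}\label{sch}
\|u\|_{C^{5/2}}\le C\|(\Delta_w-1)u\|_{C^{1/2}}\qquad\text{if $u=0$ on the boundary.}
\end{equation}
Hence $V_n$ is holomorphic in $w$. For $r\ge R/2$, with $d=R-r$ and $J=\varrho-d$,
\[
\Delta_w=\p_d^2-J^{-1}\p_d+J^{-1}\p_\theta J^{-1}\p_\theta,\qquad \p_n=-\p_d .
\]

We first approximate $\sigma$ by the solution in the osculating disk,
\[
\Sigma(\varrho,d)=\Big(\mu+\frac1\varrho\Big)\frac{I_0(\varrho-d)}{I_0(\varrho)}
=e^{-d}\Big[\mu+\frac{1+\mu d/2}{\varrho}+O\Big(\frac{(1+d)^2}{R^2}\Big)\Big].
\]
The expansion holds for complex $|\varrho-R|\le R/4$ and $0\le d\le R/2$, and can be differentiated by Cauchy's estimates. The function $\Sigma$ has the correct boundary values, and only the tangential part of $\Delta_w$ leaves a residual:
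\begin{align*}
(\Delta_w-1)\Sigma&=-\frac{\Sigma_\varrho}{J^2}w''+\Big(\frac{\Sigma_{\varrho\varrho}}{J^2}-\frac{\Sigma_\varrho}{J^3}\Big)w'^2\\
&=R^{-4}(1+d)e^{-d}w''+O(R^{-5}N)\qquad\text{in }C^{1/2}.
\end{align*}
Here we used $\mu=2+O(1/R)$ and Landau's inequality.

Next let $Y$ be the bounded solution in the half-plane $d>0$ of
\[
(\p_s^2+\p_d^2-1)Y=-(1+d)e^{-d}w'',\qquad Y|_{d=0}=0 .
\]
The barrier $e^{-d/2}$ and Schauder estimates give $\|e^{d/2}Y\|_{C^{5/2}}\le C|w''|_0$. Since $\int_0^\infty e^{-pd}(1+d)e^{-d}\,\mathrm dd=(p+2)/(p+1)^2$, we have $Y_d|_{d=0}=\frac34m(D)w''$. The coefficients of $\Delta_w-\p_s^2-\p_d^2$ are $O((1+d+|w|_2)/R)$.

Cut off $\Sigma+R^{-4}Y$ in $R/4\le d\le R/2$, where it is exponentially small. The total residual is then $O(R^{-5}N)$, and \eqref{sch} gives
\[
\big|V_n-\beta+B(R-w)-\tfrac34R^{-4}m(D)w''\big|_1\le CR^{-5}N .
\]
By \eqref{B}, $B'(R)=0$, $B''(R)=-\frac32R^{-4}+O(R^{-5})$, and $B'''=O(R^{-5})$ for $|\varrho-R|\le R/4$. Thus $\beta-B(R-w)=\frac34R^{-4}(w^2-c)+O(R^{-5}N)$ in the norm $|\cdot|_1$. Applying $S$ and using \eqref{S} yields \eqref{G} and \eqref{err}.
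\end{proof}

By Cauchy's estimates, $\E$ and each of its derivatives are $O(1/R)$ on bounded subsets of $\Pi\X$. We extend $\E$ to $\X$ by $\E(w)=\E(\Pi w)$. Steady states correspond to the zeros of $G$ with $\Pi w=w$. They are smooth by elliptic bootstrapping with the Neumann condition. Modulo translations the flow is $SMw_\tau=\Pi G(w,c)$, and its formal limit is \eqref{limit}.

\subsection{The linearized problem}
Let $w_0=\Pi w_0$ be a fixed smooth function, and let $w_R\in\Pi\X$ satisfy $\|w_R-w_0\|\to0$. Put $L=\p_\theta^2+2w_0$, and on $\Pi\X$ put
\[
T(\lambda)=\lambda M-\Pi L,\qquad T_R(\lambda)=\lambda SM-\Pi G_w(w_R).
\]
The eigenvalues of the linearized flow are the $\lambda$ for which $T_R(\lambda)$ has a kernel.

Suppose $T(\lambda)$ is injective on a subspace defined by symmetries or by orthogonality conditions. Then on this subspace
\begin{equation}\label{unif}
\|v\|\le C|T(\lambda)v|_0 .
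\end{equation}
Indeed, the bound $\|v\|_{C^1}\le C\|T(\lambda)v\|_\infty$ does not involve $R$, and the equation then controls $|v''|_0$. The same holds for $L$. Consequently the implicit function theorem and the Lyapunov--Schmidt reduction apply in neighborhoods whose size is independent of $R$.

\begin{lem}\label{spec}
(a) On compact sets, the eigenvalues of $T_R$ converge with multiplicity to those of $T$.

(b) There is $\Lambda$, locally uniform in $w_0$, such that for large $R$ neither $T_R$ nor $T$ has an eigenvalue with $|\lambda|\ge\Lambda$ and $|\arg\lambda|\le3\pi/4$. In the variable $h$, the linearized flow generates an analytic semigroup on the little H\"older space of order $3/2$, with domain that of order $9/2$.
\end{lem}
\begin{proof}
(a) By \eqref{S} and \eqref{err}, $|(T_R(\lambda)-T(\lambda))v|_0=o(1)\|v\|$, locally uniformly in $\lambda$. By \eqref{unif}, on a contour avoiding the eigenvalues of $T$, the projections $\frac1{2\pi i}\oint T_R^{-1}SM\,\mathrm d\lambda$ and $\frac1{2\pi i}\oint T^{-1}M\,\mathrm d\lambda$ differ by $o(1)$ in norm. Hence they have equal rank.

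(b) Consider first $\lambda Sh+h''''=g$. Then $\lambda Sh=\phi(D)g$, where $\phi=\lambda'/(\lambda'+\xi^4m(\xi))$ and $\lambda'=\lambda R^{-4}$. Choose $\xi_0>0$ with $\xi_0^4m(\xi_0)=|\lambda'|$, and put $y=|\xi|/\xi_0$. In the sector,
\[
|\phi|\le C\min(1,y^{-3}),\qquad |\xi\,\p_\xi\phi|\le C\min(y^3,y^{-3}).
\]
So the kernel of $\phi(D)$ has $L^1$ norm at most $C(\|\phi\|_{L^2}\|\p_\xi\phi\|_{L^2})^{1/2}\le C$. Therefore
\[
|\lambda|\,|h|_1+|h''''|_0\le C|g|_0 .
\]
For $v=-h-h''$ and any $\epsilon>0$, the remaining terms of $T_R(\lambda)v$ are bounded by $(\epsilon+o(1))|h''''|_0+C_\epsilon|h|_0$. They are absorbed when $|\lambda|\ge\Lambda$. The resulting inequality is the sectorial resolvent estimate. The same argument with $m=1$ treats $T$.
\end{proof}

Both lemmas hold with any H\"older exponent in $(0,1)$ in place of $1/2$.

\section{Classification of the steady states}
\subsection{Preliminary estimates}
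The first estimate needs no smallness assumption.

\begin{lem}\label{exact}
Let $0<\mu\le2$ and $\beta>\mu$. Then every steady state is convex with $\kappa>0$. If $P$ is its perimeter, then
\[
B(1/\min\kappa)\ge\beta,\qquad B(P/2\pi)\ge\beta .
\]
\end{lem}
\begin{proof}
Since $\p_n\sigma>0$, the minimum of $\sigma$ is interior, so $\sigma\ge0$. Let $d$ be the distance to $\p\Omega$.

Suppose $\min\kappa=-k\le0$. Then $\mu-k\ge0$, and $\Delta d\le k$ in the sense of distributions. Let $b\ge1$ solve $b^2-kb=1$. The function $(\mu-k)e^{-bd}$ is a subsolution that lies below $\sigma$ on $\p\Omega$, hence in $\Omega$. It touches $\sigma$ where $\kappa=-k$. Comparing normal derivatives there gives
\[
\beta\le b(\mu-k)=\mu+(b-1)(\mu-1-b)\le\mu,
\]
a contradiction. So $\kappa>0$, which excludes holes and makes $\Omega$ convex.

By Blaschke's rolling theorem, $\Omega$ lies in its osculating disk at a point of least curvature. The radial solution in that disk with boundary value $\mu+\min\kappa$ lies below $\sigma$ and touches it at that point. This gives the first inequality.

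For the second, put $r_0=P/2\pi$ and $\phi=I_0(r_0-d)$. By convexity, the level curve of $d$ at height $t$ has length at most $2\pi(r_0-t)$. Since $(rI_0I_1)_r=r(I_0^2+I_1^2)$, it follows that $\|\phi\|_{H^1}^2\le PI_0(r_0)I_1(r_0)$. Green's formula and $\int\kappa=2\pi$ give
\[
(\sigma,\phi)_{H^1}=\beta PI_0(r_0),\qquad \|\sigma\|_{H^1}^2=\beta P(\mu+1/r_0).
\]
The Cauchy--Schwarz inequality now reads $\beta\le B(r_0)$.
\end{proof}

In particular there is no steady state when $c<0$.

\begin{lem}\label{apriori}
Along any sequence of steady states with $R\to\infty$ and $0\le c\le K$, the norm $\|w\|$ is bounded.
\end{lem}
\begin{proof}
\emph{Step 1.} By Lemma \ref{exact}, both the maximum and the mean of $\varrho$ are $R+O(1)$. Hence
\begin{equation}\label{L1}
\|w\|_{L^1(\mathrm d\theta)}\le C,\qquad \int_{\p\Omega}(\kappa-\min\kappa)\le C/R .
\end{equation}
After a translation, $\|h\|_{C^1}\le C$. Thus $|x|$ and $x\cdot n$ are both $R+O(1)$ on $\p\Omega$. Comparison for the Neumann problem gives $\sigma\le CI_0(|x|)/I_0(R)\le C$, so $\kappa\le C$.

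A convex boundary with bounded curvature is locally a graph, uniformly. The $W^{2,p}$ and Schauder estimates for the Neumann problem, together with $\kappa=\sigma-\mu$, therefore bound all arclength derivatives of $\kappa$. By \eqref{L1}, $\epsilon:=\max\kappa\to0$. Note that $\epsilon\ge1/(R+C)$.

\emph{Step 2.} We show that $|w|_2=o(R)$. Normal coordinates are valid for $d<1/\epsilon$. Take a cutoff $\zeta$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $z=\kappa/\epsilon$ and $v=(\sigma-\beta\zeta(\epsilon d)e^{-d})/\epsilon$. Then
\[
(\Delta-1)v=-\frac{\beta\zeta ze^{-d}}{1-\kappa d}+o(1)\quad\text{in }\Omega,
\]
where the $o(1)$ term vanishes near the boundary. On $\p\Omega$ we have $\p_nv=0$ and $v=z-(\beta-\mu)/\epsilon=z+o(1)$. The maximum principle bounds $v$, and bootstrapping bounds all arclength derivatives of $z$.

Any local limit about boundary points is a bounded solution of $(\Delta-1)v=-2ze^{-d}$ in a half-plane, with $v_d=0$ and $v=z$ on the edge. Solving this Neumann problem by Fourier transform gives
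\[
\Big(1-\frac2{p(p+1)}\Big)\hat z=0 .
\]
The factor vanishes only at $\xi=0$, so the bounded function $z$ is constant.

It follows that the derivatives of $z$ tend to $0$ uniformly, and that $z\to1$ on arbitrarily long arcs about its maximum. Since $\int(z-\min z)\le C$ by \eqref{L1}, we get $\min z\to1$. As $R\min\kappa\to1$, we conclude that $R\kappa\to1$ in $C^3$ with respect to arclength. This implies $|w|_2=o(R)$.

\emph{Step 3.} Lemma \ref{expand} now applies, and $G=0$ gives $|w''|_0\le C(1+|w|_1^2)$. Also
\[
|w|_1\le C\|w\|_\infty+CR^{-2}|w''|_0\le C\|w\|_\infty+o(1).
\]
So $|w''|_0\le C(1+\|w\|_\infty^2)$. The Gagliardo--Nirenberg inequality and \eqref{L1} give
\[
\|w\|_\infty\le C\|w\|_{L^1}^{2/3}\|w''\|_\infty^{1/3}+C\|w\|_{L^1}\le C(1+\|w\|_\infty^{2/3}).
\]
Hence $\|w\|_\infty$ and $|w''|_0$ are bounded.
\end{proof}

\subsection{The limit equation}
The nonconstant periodic solutions of $w''+w^2=c$ are the translates of
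\begin{equation}\label{ell}
w=k^2\big(6\nu\operatorname{cn}^2(k\theta\,|\,\nu)+2-4\nu\big),\qquad c=4k^4(1-\nu+\nu^2),
\end{equation}
with $0<\nu<1$. The minimal period is $2\pi/n$ when $k=n\mathbf K(\nu)/\pi$. In terms of the nome $q\in(0,1)$, the classical Fourier expansions \cite[Chs.~22, 23]{DLMF} give
\begin{equation}\label{cn}
w_{n,q}(\theta)=n^2W(n\theta),\qquad W(x)=\tfrac12E_2+\sum_{j\ge1}a_j\cos jx,\qquad c=\tfrac14n^4E_4,
\end{equation}
where
\[
a_j=\frac{12jq^j}{1-q^{2j}},\qquad E_2=1-24\sum_{j\ge1}\frac{jq^{2j}}{1-q^{2j}},\qquad E_4=1+240\sum_{j\ge1}\frac{j^3q^{2j}}{1-q^{2j}} .
\]
Clearly $\p_qc>0$. So there is one such solution for each $c>n^4/4$, and none for other $c$. The case $n=1$ violates $\Pi w=w$, because $a_1>0$.

\begin{lem}\label{nondeg}
For $w_0=w_{n,q}$ with $0<q<1$, the kernel of $L$ on $2\pi$-periodic functions is spanned by $w_0'$.
\end{lem}
\begin{proof}
Differentiating the equation gives $Lw_0'=0$, $L\p_qw_0=\p_qc$ and $L(\theta w_0'+2w_0)=4c$. Thus $\theta w_0'+2w_0-(4c/\p_qc)\p_qw_0$ is a second solution of $Lv=0$, and it is unbounded.
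\end{proof}

\subsection{Proof of Theorem \ref{t1}}
The disks were found in Section 2. Take any sequence of steady states with $R\to\infty$ and $0\le c\le K$. By Lemma \ref{apriori}, a subsequence converges in $C^1$ to a solution $w_0=\Pi w_0$ of the limit equation. By \eqref{G}, $\|w-w_0\|\to0$. It therefore suffices to find all steady states near each such $w_0$.

\emph{Case 1: $w_0$ is constant, and $2w_0\ne n^2$ for all $n\ge2$.} Let $\bar w$ be the mean of $w$. The difference $v=w-\bar w$ has only modes $|j|\ge2$, while $G(\bar w,c)$ is constant. Projecting $G(w,c)-G(\bar w,c)$ on these modes gives $|Lv|_0=o(\|v\|)$. By \eqref{unif}, $v=0$, so the domain is a disk.

\emph{Case 2: $w_0=w_{n,q}$ with $n\ge2$ and $q>0$.} By Lemma \ref{nondeg}, $L$ is invertible on even $2\pi/n$-periodic functions. The implicit function theorem gives a zero $w_n(c)$ of $G$ in this class, analytic in $c$. It automatically satisfies $\Pi w_n=w_n$. Any other nearby zero $w$ can be rotated so that $\ip w{w_0'}=0$. Then $v=w-w_n(c)$ is orthogonal to $w_0'$ and $|Lv|_0=o(\|v\|)$. Hence $v=0$.

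\emph{Case 3: $2w_0=n^2$ with $n\ge2$.} Rotate $w$ so that its $n$th harmonic is $a\cos n\theta$ with $a\ge0$. The components of $G=0$ in all other harmonics have a unique solution $w(a,c)$ near $w_0$. By uniqueness it is even and $2\pi/n$-periodic, it is constant for $a=0$, and $a\mapsto-a$ acts on it as a shift by $\pi/n$. The remaining equation therefore has the form
\[
a\,g(a^2,c)=0 .
\]
Here $g$ is holomorphic on a polydisk independent of $R$, and it converges to the corresponding function for the limit equation. That function equals $2\sqrt c-n^2$ at $a=0$. By \eqref{cn}, its zero set is $c=n^4/4+\frac5{12}a^2+O(a^4)$. So for large $R$ we have $g_c>0$, and
\begin{equation}\label{pitch}
g=0\iff c=\gamma(a^2),\qquad \gamma'>0,\qquad c_n:=\gamma(0)=n^4/4+o(1).
\end{equation}
Thus there is one non-circular solution for $c>c_n$, and none for $c\le c_n$.

By local uniqueness, the solutions of Cases 2 and 3 join into one curve $w_n(c)$, $c_n<c\le K$, for each $n$. Its $n$th harmonic is nonzero, which identifies the symmetry group. Values of $n$ with $n^4/4>K$ do not occur, and for them we put $c_n=n^4/4$. \qed

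\section{Stability and secondary bifurcations}
\subsection{The spectrum of the limit problem}
Let $w_0=w_{2,q}$. The space $\Pi\X$ splits into three subspaces, invariant under both $T$ and the linearization at $w_2(c)$:
\begin{itemize}
\item $\X_e$, spanned by $\cos2j\theta$, $j\ge0$;
\item $\X_s$, spanned by $\sin2j\theta$, $j\ge1$;
\item $\X_o$, spanned by $e^{ij\theta}$, $j$ odd, $|j|\ge3$.
\end{itemize}
On $\X_s$ and $\X_o$ we have $M>0$. So the eigenvalues of $T$ there are real and semisimple, and their signs are given by the form $\ip{Lv}{\bar v}$.

On $\X_s$, the function $w_0'$ has one sign in $(0,\pi/2)$. Hence $0$ is a simple eigenvalue and all others are negative. This also holds at $q=0$.

On $\X_o$, the matrix of $L$ has diagonal entries $4E_2-j^2$ and off-diagonal entries $4a_{|j-k|/2}$. For $q\le0.076$,
\begin{equation}\label{sums}
E_2\le1,\qquad \sum_{j\ge1}a_j\le1.075,\qquad \sum_{j\ge3}a_j\le0.018 .
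\end{equation}
The off-diagonal row sums are then below $4.4$ for $|j|=3$, and at most $8.6$ for $|j|\ge5$. By Gershgorin's theorem, all eigenvalues on $\X_o$ are negative for $q\le0.076$.

The space $\X_e$ is treated in the next lemma, which is proved in Section \ref{num}.

\begin{lem}\label{hopf}
There is $q_H$ with $|q_H-0.07558|\le10^{-5}$ such that the following hold for $T$ on $\X_e$.
\begin{itemize}
\item[(a)] For $0<q<q_H$ all eigenvalues have negative real part.
\item[(b)] At $q=q_H$ the only eigenvalues with $\rea\lambda\ge0$ are a simple pair $\pm16i\omega$, where $|\omega-0.53745|\le10^{-4}$. They cross the imaginary axis from left to right with nonzero speed.
\item[(c)] The coefficient $\ell$ of Theorem \ref{abstract}, computed for \eqref{limit} at $q_H$, satisfies $\rea\ell<0$.
\end{itemize}
\end{lem}
By \eqref{cn}, the corresponding parameter is $4E_4(q_H)\in(9.769,9.773)$.

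\subsection{Proof of Theorem \ref{t2}}
\emph{Disks.} At a disk of radius $r=R-w$ the linearization is diagonal in Fourier modes. The eigenvalue of mode $0$ has the sign of $-B'(r)$. It is negative for the smaller disk and positive for the larger one. For $|j|\ge2$ the eigenvalue has the sign of the multiplier of $G_w$, which is $2w-j^2+O(j^2/R)$.

For the smaller disk, $w=\sqrt c+o(1)$. When $c$ is near $4$, the multiplier for $j=2$ is $g(0,c)$, which has the sign of $c-c_2$. So all eigenvalues are negative if $0<c<c_2$, and one is positive if $c>c_2$. Theorem \ref{abstract}(a) gives the stability. The translation velocity is the first harmonic of $V_n$, and so it decays exponentially.

\emph{The states $\Omega_n$ with $n\ge3$.} Let $w_0=w_{n,q}$ with $0\le q<1$, and consider functions whose modes are not multiples of $n$. On this space $L$ has no kernel, by Lemma \ref{nondeg}. It therefore has $2n-2$ positive eigenvalues, as it does at $q=0$. At least $2n-4>0$ positive directions remain after the modes $\pm1$ are removed, and there $M>0$. So $T$ has a positive eigenvalue. Lemma \ref{spec} and compactness complete the proof of (iii).

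\emph{The spectrum at $\Omega_2$.} We apply Lemma \ref{spec} in each subspace, for $c_2<c\le9.8$, where $q<0.076$. On $\X_o$ the spectrum lies in $\rea\lambda<0$. On $\X_s$ the same holds except for one simple eigenvalue. That eigenvalue is $0$, with eigenfunction $w_2'$, by rotation invariance.

On $\X_e$, for $c$ near $c_2$, there is one real simple eigenvalue near $0$, and the others have negative real part. By \eqref{pitch}, $\p_a(ag)\ne0$ at solutions with $a>0$, so this eigenvalue never vanishes for $c>c_2$. It is negative at a fixed small $a$ by Lemma \ref{hopf}(a). Hence it is negative throughout.

Near $4E_4(q_H)$, the critical pair is holomorphic in $c$ on a fixed neighborhood and converges there. It therefore crosses the axis transversally at a unique $c_H=4E_4(q_H)+o(1)$. On the remaining compact range of $c<c_H$, Lemma \ref{hopf}(a) applies directly.

The coefficient $\ell$ is determined by $G_{ww}$, $G_{www}$, the critical eigenfunction, and the inverses of $T_R$ at $0$ and at twice the critical eigenvalue. It also uses the inverse of $T_R$ at the critical eigenvalue, bordered by the eigenfunction. All these converge, by \eqref{err} and \eqref{unif}. So $\rea\ell<0$ for large $R$.

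\emph{The nonlinear flow.} Write the flow modulo translations as $w_\tau=F(w,c)$. Near $w_2(c)$ the second harmonic is nonzero. We can thus write $w(\theta,\tau)=u(\theta+\alpha(\tau),\tau)$ with $\ip u{\sin2\theta}=0$, and then
\[
u_\tau=F(u,c)-\alpha_\tau u',\qquad \alpha_\tau=\frac{\ip{F(u,c)}{\sin2\theta}}{\ip{u'}{\sin2\theta}} .
\]
This is an autonomous analytic equation for $u$. Its linearization is that of $F$ followed by the projection along $w_2'$. So it is sectorial, and its spectrum is the one found above with the eigenvalue $0$ removed.

Theorem \ref{abstract}, applied in the variable $Mu$, shows that $w_2(c)$ is exponentially stable for $c_2<c<c_H$. It also gives an exponentially stable periodic orbit for $c$ slightly above $c_H$. The theorem applies equally in the invariant subspace $\X_e$, so by uniqueness the orbit lies in $\X_e$.

The angular velocity $\alpha_\tau$ and the translation velocity are smooth functions of $u$ that vanish on $\X_e$. Hence the orbit gives a periodic solution of \eqref{model} with fixed axes. Along nearby solutions both velocities decay exponentially, so the rigid motion converges. As $c\downarrow c_H$, the period in $t$ tends to $(\pi/(6\omega)+o(1))R^4$, and $\pi/(6\omega)=0.974\ldots$. This proves (i) and (ii). \qed

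\subsection{Proof of Theorem \ref{t3}}
Let $\lambda_1(q)$ be the largest eigenvalue of $T$ on the even functions in $\X_o$. On the span of $\cos j\theta$, $j\ge1$ odd, the operator $L$ has no kernel. It has exactly one positive eigenvalue there, as at $q=0$. By the min--max principle, all eigenvalues of $T$ in this class other than $\lambda_1$ are negative. We know that $\lambda_1<0$ for $q\le0.076$.

We claim that $\lambda_1>0$ for $q$ near $1$. In \eqref{ell} we then have $k\to\infty$, and $k^{-2}w_{2,q}(y/k)\to6\operatorname{sech}^2y-2$ locally uniformly. The operator $L_\infty=\p_y^2+12\operatorname{sech}^2y-4$ satisfies $L_\infty\operatorname{sech}^3y=5\operatorname{sech}^3y$.

Truncate $\operatorname{sech}^3y$ and subtract a low, wide bump with the same integral. Such a bump is small in $H^1$. This gives an even $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=0$ and $\int\psi L_\infty\psi>0$. Put $v=\psi(k\theta)/\cos\theta$ for $|\theta|\le\pi/2$, and extend it by $v(\theta+\pi)=-v(\theta)$. Then $v$ is even, $v\in\X_o$, and
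\[
k^{-1}\ip{Lv}v\to\frac1\pi\int\psi L_\infty\psi>0 .
\]
This proves the claim.

Let $q_T=\inf\{q:\lambda_1(q)>0\}$ and $c_T^0=4E_4(q_T)>9.8$. Near $q_T$ the eigenvalue $\lambda_1$ is simple, analytic and not identically zero. So it changes sign at $q_T$. By Lemma \ref{spec}, for large $R$ the corresponding eigenvalue at $w_2(c)$ is real, simple and analytic in $c$. It changes sign at some $c_T=c_T^0+o(1)$.

We now solve $\Pi G(w,c)=0$ among even functions in $\Pi\X$, using Theorem \ref{t1} with $K=c_T^0+1$. The linearization at $w_2(c_T)$ is invertible on $\X_e$, so its kernel is one-dimensional and lies in $\X_o$. Lyapunov--Schmidt reduction about the branch $w_2(c)$ gives a scalar equation $a\,g_1(a,c)=0$, where $a$ is the amplitude along the kernel. The function $g_1(0,c)$ is a nonvanishing multiple of the eigenvalue, so it changes sign at $c_T$. By the intermediate value theorem, for each small $a>0$ there is a root $c(a)$, with $c(a)\to c_T$.

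For these solutions $G$ is a multiple of $\cos\theta$. Hence $V_n=U\cos\theta$, which is translation with velocity $(U,0)$. If $U=0$, the domain would be a steady state near $\Omega_2$, and $w$ would be $\pi$-periodic by Theorem \ref{t1}. This is false for $a\ne0$. \qed

\section{Position and direction of the Hopf bifurcation}\label{num}
We prove Lemma \ref{hopf}. We use the variable $x=2\theta$ and divide eigenvalues by $16$. On functions $v=\sum_{j\ge0}v_j\cos jx$ we then have
\[
T=\lambda M-L,\qquad M\cos jx=\frac{\cos jx}{j^2-\frac14},\qquad L=\p_x^2+2W .
\]
With $a_0=0$, and for $j,k\ge1$,
\begin{gather*}
(Lv)_0=E_2v_0+\sum_{k\ge1}a_kv_k,\qquad (Lv)_j=2a_jv_0+\sum_{k\ge1}L_{jk}v_k,\\
L_{jk}=(E_2-j^2)\delta_{jk}+a_{|j-k|}+a_{j+k}.
\end{gather*}
In this section $\|v\|_2^2=\ip v{\bar v}$, and operator norms refer to this norm.

\subsection{The range $q\le0.0745$}
By Lemma \ref{nondeg}, $0$ is not an eigenvalue for any $q>0$. Also, there is at most one pair of non-real eigenvalues, counted with multiplicity. Indeed, $M^{-1}L$ is symmetric for the form $\ip{Mu}{\bar v}$. This form therefore vanishes on the span of the generalized eigenfunctions with $\operatorname{Im}\lambda>0$. It is positive on the hyperplane $v_0=0$, so that span has dimension at most one.

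At $q=0$ all eigenvalues are negative, except a simple eigenvalue $0$. For small $q$ its eigenfunction is $v=\cos x+O(q)$, and the mean of the equation gives $v_0=-12q+O(q^2)$. Pairing the equation with $\p_qW$, and using $L\p_qW=\frac14\p_qE_4$, gives $\lambda=-180q^2+O(q^3)$. So all eigenvalues have negative real part for small $q>0$.

Suppose $\lambda$ is a non-real eigenvalue, and write $v=v_0+z$. Then $\ip{Mv}{\bar v}=\ip{Lv}{\bar v}=0$, and $\ip{2W}z=-(4\lambda+E_2)v_0$. These identities give
\[
\ip{Lz}{\bar z}=(\tfrac14E_2+2\rea\lambda)\ip{Mz}{\bar z},\qquad z\ne0 .
\]
Hence $\rea\lambda<0$ whenever $Q=L-\frac14E_2M$ is negative definite on the modes $j\ge1$.

Let $q\le0.076$. From $E_2\le1-24q^2-72q^4$ we get
\[
Q_{11}\le-\tfrac13+8q^2,\qquad Q_{22}\le-\tfrac{46}{15}-22.4q^2 .
\]
By \eqref{sums} and Gershgorin's theorem, $Q\le-6.9$ on the modes $j\ge3$. Moreover $\sum_{k\ge3}Q_{2k}^2\le150q^2$. Since
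\[
\tfrac{46}{15}-2.97+22.4q^2\ge\frac{150q^2}{6.9-2.97},
\]
the Schur complement shows that
\begin{equation}\label{tail}
Q\le-2.97\quad\text{and}\quad L\le-2.9\qquad\text{on the modes }j\ge2 .
\end{equation}
For $q\le0.0745$ we have $\sum_{k\ge2}Q_{1k}^2\le0.854<2.97(\frac13-8q^2)$. So $Q<0$ on the modes $j\geq1$, and no eigenvalue lies on the imaginary axis in this range.

\subsection{The crossing}
Put $q_0=0.07558$ and $\omega_0=0.53745$. At $q_0$, to six decimals, $E_2=0.860536$ and
\[
(a_1,\dots,a_6)=(0.912171,\ 0.137101,\ 0.015543,\ 0.001566,\ 0.000148,\ 0.000013).
\]
Define three cosine polynomials by the following coefficients.
\[
\begin{array}{c|r|r|r}
j&\tilde v_j&\tilde\varphi_j&\tilde\psi_j\\\hline
0&-0.15424+0.38195i&0.03516&0.03791+0.31633i\\
1&1&-0.80610&0.92249-0.34805i\\
2&0.29815+0.02078i&-0.07900&0.44437-0.04532i\\
3&0.05067+0.00346i&0.01410&0.10286-0.00412i\\
4&0.00681+0.00046i&0.00561&0.01750-0.00005i\\
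5&0.00080+0.00005i&0.00110&0.00250+0.00005i\\
6&0.00009+0.00001i&0.00017&0.00032+0.00001i\\
7&0.00001&0.00002&0.00004
\end{array}
\]
Direct substitution at $q=q_0$ gives the residual bounds
\begin{equation}\label{res}
\begin{gathered}
\|T(i\omega_0)\tilde v\|_2\le3\cdot10^{-4},\qquad |\ip{T(i\omega_0)\tilde v}{\tilde v}|\le3\cdot10^{-5},\\
\|T(0)\tilde\varphi-|\tilde v|^2\|_2\le10^{-3},\qquad \|T(2i\omega_0)\tilde\psi-\tilde v^2\|_2\le10^{-3}.
\end{gathered}
\end{equation}
It also gives
\[
\|\tilde v\|_2\le0.85,\quad \|M\tilde v\|_2\le1.91,\quad \|\tilde v\|_\infty\le1.58,\quad \|\tilde v^2\|_2,\|\tilde\varphi\|_2,\|\tilde\psi\|_2\le0.84,
\]
and, with errors at most $0.001$, $0.01$ and $0.001$ respectively,
\begin{align*}
\ip{M\tilde v}{\tilde v}&\approx A_0:=1.167+0.473i,\\
2\ip{\p_qW}{\tilde v^2}&\approx H_0:=0.27+10.88i,\\
2\ip{\tilde v^2}{\tilde\varphi}+\ip{|\tilde v|^2}{\tilde\psi}&\approx\Gamma_0:=0.146-0.445i .
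\end{align*}
We also use $\|M\|=4$ and, for $q\le0.076$, the bounds $\|2W\|_\infty\le3.02$, $\|2\p_qW\|_\infty\le37$ and $\|2\p_q^2W\|_\infty\le210$. These follow by summing the Fourier coefficients.

Consider the two sets
\begin{align*}
\mathcal Q&=\{|\lambda-i\omega_0|\le0.015,\ 0.0745\le q\le0.0757\},\\
\mathcal Q_0&=\{\lambda=i\omega,\ |\omega-\omega_0|\le10^{-4},\ |q-q_0|\le10^{-5}\}.
\end{align*}
Let $\hat T$ be the compression of $T$ to the modes $j\ne1$. At $(i\omega_0,q_0)$ its constant entry has modulus above $2.31$, and its block $j\ge2$ is bounded below by $2.9$, by \eqref{tail}. The coupling between these two blocks has norm below $0.2$. On $\mathcal Q$ the operator changes by at most $4(0.015)+37(0.0011)<0.11$. So $\|\hat T^{-1}\|\le\frac12$ on $\mathcal Q$.

Hence there is a unique $v(\lambda,q)$ with $v_1=1$ for which $Tv$ is a multiple of $\cos x$. By \eqref{res},
\[
\|v-\tilde v\|_2\le1.5\cdot10^{-4}+|\lambda-i\omega_0|+16|q-q_0| .
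\]
The zeros of $f=\ip{Tv}v$ are eigenvalues. Since $T$ is symmetric,
\[
f_\lambda=A:=\ip{Mv}v,\qquad -f_q=H:=2\ip{\p_qW}{v^2}.
\]
The bounds above give
\[
\begin{array}{c|ccc}
&\|v-\tilde v\|_2&|A-A_0|&|H-H_0|\\\hline
\text{on }\mathcal Q&\le0.033&\le0.14&\le2.3\\
\text{on }\mathcal Q_0&\le5\cdot10^{-4}&\le0.003&\le0.05
\end{array}
\]

At $(i\omega_0,q_0)$, $f$ differs from $\ip{T\tilde v}{\tilde v}$ by at most $\frac12(3\cdot10^{-4})^2$. So on $\mathcal Q_0$,
\[
|f-iA_0(\omega-\omega_0)+H_0(q-q_0)|\le3.1\cdot10^{-5}.
\]
If $iA_0y_1-H_0y_2=b$ with $y_1,y_2$ real, then $|y_1|\le2|b|$ and $|y_2|\le0.24|b|$. Brouwer's theorem therefore gives a zero $(i\omega,q_H)$ of $f$ in $\mathcal Q_0$.

This eigenvalue continues according to $\mathrm d\lambda/\mathrm dq=H/A$. On $\mathcal Q$ we have $|H/A|\le12$ and $|\arg(H/A)|<86^\circ$. So the eigenvalue stays in $\mathcal Q$ down to $q=0.0745$, and its real part has positive derivative. There is no other non-real pair, and $0$ is never an eigenvalue. Thus $q_H$ is the first value of $q>0$ with an eigenvalue on the imaginary axis. Continuity from small $q$, together with Lemma \ref{spec}(b), proves (a) and (b).

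\subsection{The direction}
At $(i\omega,q_H)$ put $\varphi=T(0)^{-1}|v|^2$ and $\psi=T(2i\omega)^{-1}v^2$. The range of $T(i\omega)$ is annihilated by $\ip\cdot v$. So, up to a positive factor,
\[
\ell=\Gamma/A,\qquad \Gamma=2\ip{v^2}\varphi+\ip{|v|^2}\psi .
\]

At $q_0$, and for $\lambda=0$ or $\lambda=2i\omega_0$, the block of $T$ on $\{1,\sqrt2\cos x\}$ is
\[
\begin{pmatrix}-4\lambda-E_2&-\sqrt2a_1\\-\sqrt2a_1&\frac43\lambda-L_{11}\end{pmatrix}.
\]
In both cases its singular values exceed $0.93$. Its coupling to the modes $j\ge2$ has squared norm at most $0.92$. By \eqref{tail} and block inversion,
\[
\|T^{-1}\|\le\frac{1+0.92/2.9^2}{0.93-0.92/2.9}+\frac1{2.9}<2.16 .
\]
Passing to $(\omega,q_H)$ changes these two operators by at most $0.0012$. So their inverses have norm at most $2.2$.

The difference $v-\tilde v$ has no first harmonic, and $\|\hat T(v-\tilde v)\|_2\le10^{-3}$. This gives $\|\p_x^2(v-\tilde v)\|_2\le0.004$, and hence $\|v-\tilde v\|_\infty\le0.003$. So $v^2$ and $|v|^2$ are within $0.0016$ of $\tilde v^2$ and $|\tilde v|^2$ in the norm $\|\cdot\|_2$. By \eqref{res},
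\[
\|\varphi-\tilde\varphi\|_2,\ \|\psi-\tilde\psi\|_2\le2.2\,(0.0016+0.001+0.0012\cdot0.84)\le0.008 .
\]
It follows that
\[
|\Gamma-\Gamma_0|\le3\,(0.84\cdot0.008+0.0016\cdot0.85)+0.001\le0.026 .
\]
Since $\rea(\Gamma_0\bar A_0)<-0.040$, $|A|\le1.263$ and $|\Gamma_0|\le0.47$, we obtain
\[
\rea(\Gamma\bar A)\le-0.040+0.026\cdot1.263+0.47\cdot0.003<0 .
\]
This proves (c). \qed

\section{Conclusion}
For $\mu$ slightly below $2$ and $c\le K$ we have found every steady state of the modified Hele-Shaw problem. As the influx decreases from $\beta_*$, stability passes from a disk to a two-lobed shape, and then to a periodic pulsation. Traveling drops bifurcate at a still smaller influx. The exact count and the profiles \eqref{cn} provide test cases for numerical methods such as that of \cite{ZHH}.

The threshold for $2-\mu$ is not explicit, and the values of $\mu$ used in the computations of \cite{ZHH} lie outside our range. We have not determined the stability of the traveling drops, or that of $\Omega_2(c)$ for $c\ge c_H+\delta$.

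\section{Appendix}
We use the following standard results on fully nonlinear parabolic equations. See \cite[Ch.~9]{Lun} and \cite{DL}, and see \cite[Ch.~3]{HI} for the formula for $\ell$.

\begin{thm}\label{abstract}
Let $X_1\subset X_0$ be little H\"older spaces of periodic functions, or complemented subspaces of them. Let $F:X_1\times\mathbb R\to X_0$ be analytic near $(0,c_0)$, with $F(0,c)=0$. Assume that $\mathcal A(c)=F_u(0,c)$ has domain $X_1$ and generates an analytic semigroup on $X_0$, and that the same holds for nearby H\"older exponents.
\begin{itemize}
\item[(a)] If the spectrum of $\mathcal A(c)$ lies in $\rea\lambda<0$, then $0$ is exponentially stable in $X_1$ for $u_\tau=F(u,c)$.
\item[(b)] Suppose the spectrum of $\mathcal A=\mathcal A(c_0)$ lies in $\rea\lambda<0$, except for simple eigenvalues $\pm i\omega\ne0$ whose real part has positive $c$-derivative. Let
\[
\mathcal Av=i\omega v,\quad -\mathcal A\varphi=\tfrac12F_{uu}(v,\bar v),\quad (2i\omega-\mathcal A)\psi=\tfrac12F_{uu}(v,v),
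\]
with $v\neq0$. Let $\ell$ be the number for which
\[
2F_{uu}(v,\varphi)+F_{uu}(\bar v,\psi)+\tfrac12F_{uuu}(v,v,\bar v)-\ell v
\]
lies in the range of $i\omega-\mathcal A$. If $\rea\ell<0$, then for $c>c_0$ close to $c_0$ there is a unique small nonconstant periodic orbit. It is exponentially stable with asymptotic phase, and its period tends to $2\pi/\omega$ as $c\downarrow c_0$.
\end{itemize}
\end{thm}

\end{document}
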